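# Wall Crossings are not Enough: A Sharp Depth Threshold for the Coherence Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the coherence $A=(d_\Psi/d_M)^2$ of a pair of inputs to a ReLU network, the squared ratio of their logit distance to their knowledge-matrix distance. Armenta (2026) conjectured that the more coherent attacks cross fewer activation walls, and that at fixed perturbation size $A$ is negatively rank-correlated with the number $H$ of units that flip. We determine how much of this holds in wide Gaussian networks with $L$ hidden layers, for perturbations of angle $\theta$. The first claim meets a lower bound: no attack, even one that reads the weights, flips asymptotically fewer units than a random perturbation. The second claim has a sharp threshold. At large depth, the rank correlation over the inputs of one network is negative for $\theta L^2<3\pi/2$ and positive for $\theta L^2>3\pi/2$. We compute it in closed form, and at any fixed perturbation size it tends to about $+0.48$ as the depth grows. The same law governs random perturbations and all attacks with a limited budget of gradient queries, successful ones included. The partial correlation offered as evidence for the conjecture is negative on both sides of the threshold.

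## 1 Introduction

A ReLU network is affine on each activation region, and its knowledge matrix $\mathrm M(x)$ records the affine map in force at the input $x$. The rows of this matrix sum to the logits $\Psi(x)$. For two inputs, Armenta (2026) compares
$$d_\Psi=\|\Psi(y)-\Psi(x)\|_2,\qquad d_M=\|\mathrm M(y)-\mathrm M(x)\|_F$$
through the *coherence* $A=(d_\Psi/d_M)^2$. Theorem 4.4 of that paper shows that each wall crossed between $x$ and $y$ adds a rank-one term to the matrix displacement, and that this term has zero row sums.

It is natural to hope that the theorem can be strengthened to say that crossing walls lowers coherence. The paper proposes this as its Conjecture H.1. Write $H$ for the number of hidden units whose masks differ at $x$ and $y$. The conjecture makes two claims about walls.

* **(C1)** Iterative attacks owe their higher coherence, in part, to crossing fewer walls than one-step and gradient-free attacks.
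* **(C2)** Among pairs with the same perturbation size, $A$ and $H$ are negatively rank-correlated.

Contrived counterexamples are cheap, because units with zero outgoing weights change $H$ and leave $A$ alone. We ask whether the mechanism operates in a network that nobody has arranged, and we take the standard Gaussian ensemble as the test. We prove three results.

1. **A lower bound on walls.** All perturbations of one size give the same $H$ and the same $d_M$, up to factors $1+o(1)$ (Theorem 4.1). Attacks can still differ in coherence by an unbounded factor (Proposition 4.2).
2. **The range of (C2).** We find the limiting rank correlation at large depth, uniformly in the perturbation size (Theorem 5.1). It changes sign at $\theta L^2=3\pi/2$ (Corollary 5.2).
3. **The pilot statistic does not test (C2).** The evidence for the conjecture controls for $d_\Psi$ in place of the perturbation size. That statistic can tend to $-0.96$ while the correlation in (C2) tends to $+0.74$ (Proposition 5.3).

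Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat (C1) and (C2), and Sections 6 and 7 give the limitations and the conclusion. All proofs are in Appendix A.

## 2 Previous Work

The knowledge matrix is due to Leblanc et al. (2024). Armenta (2026) introduced coherence, proved the crossing decomposition, and supported the conjecture with a pilot on one VGG network. That paper cautions that $d_\Psi$ is only a proxy for perturbation size, and observes that its attack ordering largely follows $d_\Psi$. The sensitivity of gradient attributions to small perturbations goes back to Ghorbani et al. (2019) and Dombrowski et al. (2019). This line of work supplies our question. We know of no earlier theorem on the joint law of $A$ and $H$.

For wide Gaussian networks, the angle between two inputs follows the recursion of Cho and Saul (2009), whose large-depth behavior is given by Hayou et al. (2019). The leading-order factorization of gradient overlaps into mask overlaps is familiar from the neural tangent kernel (Jacot et al., 2018; Yang, 2020). At finite width, logarithms of norms and angles accumulate noise from layer to layer (Hanin and Nica, 2020; Jakub and Nica, 2024). We borrow that random-walk picture. Those results concern fluctuations over the draw of the network at fixed inputs, whereas (C2) concerns fluctuations over the inputs of a fixed network. We therefore have to remove the noise shared by all inputs, and to control $d_M$ below the scale $n^{-1/2}$ at which pairs differ.

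Gradient attacks are known to succeed on random networks (Bartlett et al., 2021; Montanari and Wu, 2023). The success statement in Proposition 4.2 is a version of this fact, on which we claim no novelty. Bounding a kernel matrix below through a high power in its series, as in Lemma A.4, is also standard (Oymak and Soltanolkotabi, 2020).

## 3 Setup

In this section, we fix the networks, the pairs and the attacks.

**Networks.** Let $\sigma$ be the ReLU and
$$\Psi(x)=W^{(L+1)}\sigma\big(W^{(L)}\cdots\sigma(W^{(1)}x)\big),$$
with $d$ inputs, $L$ hidden layers of width $n$, and $C$ classes. The weights are independent, $\mathcal N(0,2/n)$ in the hidden layers and $\mathcal N(0,1)$ in the output layer. Rescaling a layer changes neither $A$ nor $H$, so this is the usual Gaussian initialization with zero biases. With $D^{(\ell)}(x)$ the $0/1$ mask of layer $\ell$, we have
$$X(x)=D^{(L)}(x)W^{(L)}\cdots D^{(1)}(x)W^{(1)},\qquad \mathrm M(x)=\big[\,W^{(L+1)}X(x)\,\mathrm{diag}(x)\mid0\,\big].$$

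**Definition 3.1 (Admissible pairs).** Fix $\theta\in(0,\frac12]$ and a *profile* $e\in[-2,2]^d$ whose entries have mean $\cos\theta$ and mean square $1$. A pair $(x,y)$ is *admissible* if $x\in\{\pm d^{-1/2}\}^d$ and $(y_i/x_i)_i$ is a rearrangement of $e$. An *attack* receives a uniformly random $x$ and chooses the rearrangement. The *random attack* chooses it uniformly.

The inputs of an admissible pair are unit vectors at angle $\theta$. Every $\ell_p$ norm of $y-x$ is the same for all pairs, so perturbation size is controlled exactly. The *sign profile* has half its entries equal to each of $\cos\theta\pm\sin\theta$. It gives
$$y=\cos\theta\,x+\sin\theta\,v,\qquad v\in\{\pm d^{-1/2}\}^d,\quad v\perp x,$$
a balanced $\ell_\infty$ perturbation followed by renormalization. A profile with entries $\pm1$ flips a fixed fraction of the pixels.

**Definition 3.2 (Moderate attacks).** A *query attack* is a possibly randomized attack that sees the network only through the gradient of $\Psi_1$, computed as a masked product, at $k$ adaptively chosen unit vectors within angle $\frac12$ of $x$. It is *moderate* if $k=0$, or if $d,k\le n^c$ and its queries are at mutual distance at least $n^{-c}$. The constant $c=c(L)>0$ is fixed in Lemma A.4.

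By the row-sum identity, a gradient query also returns the value. Nothing is assumed about how the answers are used, so one-step, iterative and score-based strategies are all allowed. A rotation of the output layer shows that the margin between two fixed classes could replace $\Psi_1$.

**Angles.** Define $\kappa(\cos t)=\cos t+(\sin t-t\cos t)/\pi$, so that $\kappa'(\cos t)=1-t/\pi$. Put
$$\theta_0=\theta,\qquad\cos\theta_\ell=\kappa(\cos\theta_{\ell-1}),\qquad p_\ell=\theta_{\ell-1}/\pi,\qquad\Pi=\prod_{\ell=1}^L(1-p_\ell).$$

**Rank correlation.** For a fixed network $W$, run the attack independently on three inputs and set
$$\rho_S(A,H)=3\,\mathbb E\big[\operatorname{sgn}(A_1-A_2)\operatorname{sgn}(H_1-H_3)\mid W\big].$$
This is Spearman's population coefficient (Kruskal, 1958); ties have vanishing probability in our limits. For a Gaussian pair with correlation $r$ it equals
$$\mathrm{sp}(r)=\tfrac6\pi\arcsin(r/2).$$

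## 4 No attack crosses fewer walls

In this section, we show that the number of flipped units cannot separate one attack from another.

**Theorem 4.1 (Uniform wall count).** *Fix $L$ and $\theta$. Let $n,d,C\to\infty$ with $d\log d=o(n)$ and $\log d=o(C)$. Then, in probability and uniformly over all admissible pairs,*
$$\frac Hn\to\sum_{\ell=1}^Lp_\ell,\qquad\frac{d_M^2}{C}\to2(1-\Pi\cos\theta).$$

The theorem covers every attack, including exhaustive search with access to the weights. To leading order, an attack can influence $A$ only through $d_\Psi$. That influence can be large.

**Proposition 4.2 (An ordering at equal wall count).** *Assume the hypotheses of Theorem 4.1.*

*(i) For the random attack, $A\to A_0=(1-\cos\theta_L)/(1-\Pi\cos\theta)$ in probability. As $L\to\infty$, $A_0\le(9\pi^2/2+o(1))L^{-2}$ uniformly in $\theta$.*

*(ii) Let $d\le n^c$ and $\log C=o(d)$. With the sign profile, let $v$ maximize $\langle v,\nabla\Psi_1(x)\rangle$. With probability tending to one, this moderate attack changes the predicted class to class $1$, and*
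$$A\ge(1-o(1))\,\frac dC\cdot\frac{\Pi^2\sin^2\theta}{\pi(1-\Pi\cos\theta)}.$$

When $C=o(d)$, the two attacks differ in coherence by an unbounded factor and have asymptotically equal $H$. Part (i) also shows that coherence far below the single-pixel value $A=1$ requires no adversary.

## 5 In a deep network, more walls mean more coherence

In this section, we compare the pairs produced by a single attack. They differ at relative order $n^{-1/2}$, and these differences determine the ranks in (C2).

### 5.1 The threshold

Put
$$w=\frac{3\pi}{3\pi+\theta L},\qquad\nu=\frac{3\pi}{\theta L^2},\qquad q=1+w+w^2,\qquad g=\frac{3w^3}{q},$$
and for $\gamma>0$ define
$$r=\frac{1+2w-g(1+\nu)}{\sqrt{(1+\nu)\Big(4q-2g(1+2w)+g^2(1+\nu)+\frac6{\gamma L}\Big)}}.\tag{1}$$

**Theorem 5.1 (The rank correlation).** *There is a sequence $\varepsilon_L\to0$ with the following property. Fix $L$, $\theta$ and $\gamma$, and let $n,d\to\infty$ with $C/n\to\gamma$. Then for any profiles and any moderate attacks,*
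$$\limsup_{n\to\infty}\ \mathbb E\big(\rho_S(A,H)-\mathrm{sp}(r)\big)^2\le\varepsilon_L.$$
*For the random attack and all large $L$, $\rho_S(A,H)$ converges in probability to a constant.*

The random attack makes no queries, so for it $d$ may grow at any rate, including $d\gg n$.

**Corollary 5.2 (Sharp threshold).** *Fix $\gamma>0$ and $\epsilon\in(0,1)$. For all sufficiently large $L$ and every $\theta$, in the setting of Theorem 5.1, the following holds with probability at least $1-\epsilon$ once $n$ is large:*
$$\rho_S(A,H)<0\ \text{ if }\ \theta L^2\le(1-\epsilon)\tfrac{3\pi}2,\qquad\rho_S(A,H)>0\ \text{ if }\ \theta L^2\ge(1+\epsilon)\tfrac{3\pi}2.$$
*For the random attack the probability tends to one.*

At fixed $\gamma$, formula (1) has the following limits as $L\to\infty$.

| Regime | $r$ | $\rho_S(A,H)$ |
|---|---|---|
| $\theta L^2\to0$ | $-1$ | $-1$ |
| $\theta L^2\to\lambda\in(0,\infty)$ | $\dfrac{2\lambda-3\pi}{\sqrt{(\lambda+3\pi)(7\lambda+3\pi)}}$ | $\mathrm{sp}(r)$ |
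| $L^{-2}\ll\theta\ll L^{-1}$ | $2/\sqrt7$ | $\approx+0.74$ |
| $\theta L\to\infty$, for instance $\theta$ fixed | $1/2$ | $\approx+0.48$ |

Near the threshold, a fraction of about $\theta/\pi$ of the units flips. So (C2) holds only while the flipped fraction stays below $3/(2L^2)$. Taking $\log n\ll d\le n^c$ in Proposition 4.2(ii) shows that it fails on successful adversarial pairs too.

The following informal picture explains the constant and is not used in the proof. Along the layers, the logarithm of the distance between the two hidden vectors performs a random walk $B_\ell$ with steps of variance $1/n$. Each layer flips a number of units proportional to that distance. So $\log H$ fluctuates like the average of the walk, of variance $L/3n$, plus counting noise of variance $\nu L/3n$.

When $\theta L$ is small, $d_M^2$ is essentially proportional to $H$, as the conjecture expects. But $\log d_\Psi^2$ fluctuates like $2B_L$, and therefore
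$$\operatorname{Cov}(\log A,\log H)\approx\frac Ln-(1+\nu)\frac L{3n}=(2-\nu)\frac L{3n}.$$
A pair that the network happens to stretch crosses more walls. The stretch enters $d_M^2$ linearly and $d_\Psi^2$ quadratically.

### 5.2 What the pilot statistic measures

The pilot of Armenta (2026) reports the partial rank correlation
$$\rho_S(H,A\mid d_\Psi)=\frac{\rho_S(H,A)-\rho_S(H,d_\Psi)\,\rho_S(A,d_\Psi)}{\sqrt{(1-\rho_S(H,d_\Psi)^2)(1-\rho_S(A,d_\Psi)^2)}}.$$

**Proposition 5.3 (The proxy misses the threshold).** *In the setting of Theorem 5.1, fix $\gamma$. Let $n\to\infty$ and then $L\to\infty$, with $\theta L\to0$ and $\nu$ tending to any finite limit. Then, in probability, $\rho_S(H,d_M)\to1$ and $\rho_S(H,A\mid d_\Psi)$ tends to a strictly negative constant.*

For $L^{-2}\ll\theta\ll L^{-1}$, the three statistics $\rho_S(H,d_\Psi)$, $\rho_S(H,A)$ and $\rho_S(H,A\mid d_\Psi)$ tend to about $(+0.86,+0.74,-0.96)$. The pilot found these signs for DeepFool, $(+0.72,+0.44,-0.30)$, and for Square, $(+0.68,+0.13,-0.34)$. It attributed the positive middle entries to variation in perturbation size. Here the same signs occur with the size held exactly fixed.

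## 6 Limitations

| Limitation | Consequence |
|---|---|
| **(L1)** The networks are untrained, fully connected and bias-free. | The conjecture fails as a statement about ReLU networks. Whether it holds for a particular trained classifier remains an empirical question, and we run no experiments. |
| **(L2)** Width tends to infinity before depth. | The constant $3\pi/2$ is asymptotic, and we give no explicit bound on $\varepsilon_L$. |
| **(L3)** For attacks that make queries, Theorem 5.1 has $d\le n^c$ and $C$ proportional to $n$. | The attacked logit can decide the class, but it is a vanishing share of $d_\Psi$. The model does not reproduce the pilot's third attack, APGD, for which $\rho_S(H,d_\Psi)<0$. |
| **(L4)** The perturbation profile is fixed. | We do not address the conjecture's further suggestion that attacks concentrate on high-energy Jacobian columns. |

## 7 Conclusion

We have found how far the crossing decomposition can be pushed in wide Gaussian networks. For small perturbations, walls do account for the motion of the knowledge matrix. They do not account for the ordering of attacks. More walls go with lower coherence only below the threshold $\theta L^2=3\pi/2$, and the relation is reversed above it. A test on trained networks should hold the perturbation size itself fixed, since controlling for $d_\Psi$ can give the conjectured sign in either case.

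## Appendix A: Proofs

### A.1 Preliminaries

Through Section A.4, $L$ and $\theta$ are fixed and constants may depend on them. An event is *overwhelming* if its probability is $1-O(e^{-c'n})$ for some $c'>0$. It is overwhelming that $\|W^{(\ell)}\|=O(1)$ for $2\le\ell\le L$, that $\|W^{(1)}\|=O(1+\sqrt{d/n})$, and that no layer is wholly inactive at a given input. We work on these events.

For a standard Gaussian vector $z$, the form $z^\top Qz$ has variance at most $2\|Q\|_F^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P\big(|z^\top Qz-\operatorname{tr}Q|>t\big)\le2\exp\big(-c'\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).\tag{2}$$

Fix an admissible pair, and let $\Theta_\ell$ be the angle between its hidden vectors at layer $\ell$. Condition on the layers below $\ell$ and normalize the pre-activations to unit variance. The $n$ units then carry independent standard Gaussian pairs $(u,u')$ with correlation $\cos\Theta_{\ell-1}$. Define
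$$S=\frac{(\sigma(u)-\sigma(u'))^2}{1-\cos\theta_\ell},\quad N=\sigma(u)^2+\sigma(u')^2,\quad F=\mathbb 1[uu'<0],\quad V=\mathbb 1[u>0]+\mathbb 1[u'>0].\tag{3}$$
Their averages $\bar S_\ell,\bar N_\ell,\bar F_\ell,\bar V_\ell$ over the layer have conditional means
$$\frac{1-\kappa(\cos\Theta_{\ell-1})}{1-\cos\theta_\ell},\qquad1,\qquad\frac{\Theta_{\ell-1}}\pi,\qquad1.$$
Let $\alpha,\alpha'$ be the averages of $2\sigma(u)^2$ and $2\sigma(u')^2$. The layer multiplies the two squared norms by $\alpha$ and $\alpha'$, and
$$\cos\Theta_\ell=\frac{\bar N_\ell-(1-\cos\theta_\ell)\bar S_\ell}{\sqrt{\alpha\alpha'}}.\tag{4}$$
By Bernstein's inequality and induction, each average and each $\Theta_\ell$ is within $O_P(n^{-1/2})$ of its limit. It is also within any fixed distance of that limit with overwhelming probability. The same holds for the fractions of units active at $x$ and at $y$.

Let $K(\xi,\xi')=|\xi||\xi'|\,\kappa^{\circ L}(\cos\angle(\xi,\xi'))$.

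**Lemma A.1 (Jacobian overlaps).** *For unit vectors $\xi,\xi',a,a'$, put $\mathcal E=\langle X(\xi)a,X(\xi')a'\rangle-\partial_a\partial'_{a'}K(\xi,\xi')$.*

*(i) There is $\eta=\eta(L)\in(0,1)$ such that $\mathbb P(|\mathcal E|>n^{-\eta})\le n^{-\eta}$ for large $n$, uniformly in $d$ and the four vectors.*

*(ii) If $\angle(\xi,\xi')\in\{0,\theta\}$, then $\mathcal E=O_P(n^{-1/2})$.*

*Proof.* Let $X_\ell$ be the masked product up to layer $\ell$. Let $G_\ell$ be the Gram matrix of $X_\ell(\xi)\xi$, $X_\ell(\xi')\xi'$, $X_\ell(\xi)a$ and $X_\ell(\xi')a'$. Given the earlier layers, $G_\ell$ is the average of $n$ independent copies of $2bb^\top$, where
$$b=\big(\sigma(z_1),\ \sigma(z_2),\ \mathbb 1[z_1>0]z_3,\ \mathbb 1[z_2>0]z_4\big),\qquad z\sim\mathcal N(0,G_{\ell-1}).$$
Write $\mathcal F(G_{\ell-1})$ for its conditional mean. The conditional variances are $O(1/n)$ while $G_{\ell-1}$ is bounded.

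The iterates $\mathcal F^\ell(G_0)$ have unit diagonal, and their entries are the depth-$\ell$ kernel and its derivatives. This follows by induction, because for a mean-square differentiable Gaussian field $z$ of positive variance, $\sigma(z)$ has mean-square derivative $\mathbb 1[z>0]\partial z$.

Near these iterates $\mathcal F$ is uniformly Hölder. Indeed, couple $\mathcal N(0,G)$ and $\mathcal N(0,G')$ through the square roots of $G$ and $G'$, which differ in norm by at most $s=\|G-G'\|^{1/2}$. The sign of $z_1$ or $z_2$ changes with probability $O(s^{1/2})$, so Cauchy–Schwarz gives $\|\mathcal F(G)-\mathcal F(G')\|=O(s^{1/4})$. Chebyshev's inequality at threshold $n^{-1/4}$ and induction over the layers give (i).

In (ii), either $z_1=z_2$ identically, or $(z_1,z_2)$ is nondegenerate near each iterate. Regressing $z_3,z_4$ on these variables shows that $\mathcal F$ is smooth there. Errors of order $n^{-1/2}$ therefore keep that order. ∎

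### A.2 Proof of Theorem 4.1 (uniform wall count)

The next lemma reduces $d_M$ to counts of active units. For $a,b\in\{x,y\}$, put
$$m_{ab}=\prod_{\ell=1}^L\frac2n\operatorname{tr}\big(D^{(\ell)}(a)D^{(\ell)}(b)\big),\qquad Y=m_{xx}+m_{yy}-2m_{xy}\cos\theta.$$

**Lemma A.2 (Mask formula).** *Take a deterministic admissible pair and let $n,d\to\infty$.*

*(i) If $d\le n$, then for each $\epsilon>0$ there is $c'>0$ with $\mathbb P(|d_M^2/C-Y|>\epsilon)=O(e^{-c'n}+e^{-c'Cd})$.*

*(ii) If $C\asymp n$, then $d_M^2/C=Y+b_0+o_P(n^{-1/2})$. Here $b_0=O(1/d)$ is deterministic and the same for all admissible pairs.*

*Proof. Hidden layers.* Let $B_\ell(a)=D^{(\ell)}(a)W^{(\ell)}\cdots W^{(2)}D^{(1)}(a)$ and $\tau^\ell_{ab}=\frac2n\operatorname{tr}(B_\ell(a)^\top B_\ell(b))$. For $\ell\ge2$,
$$\tau^\ell_{ab}=\tfrac2n\operatorname{tr}(\bar DW\Gamma W^\top),$$
where $W=W^{(\ell)}$, $\bar D=D^{(\ell)}(a)D^{(\ell)}(b)$ and $\Gamma=B_{\ell-1}(b)B_{\ell-1}(a)^\top$.

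Condition on the earlier layers, and resample $W$ on the span of the two hidden vectors. The resulting Gaussian matrix $W'$ is independent of $\bar D$. It differs from $W$ by a matrix of rank at most two and, overwhelmingly, bounded norm. Replacing $W$ by $W'$ thus changes $\tau^\ell_{ab}$ by $O(1/n)$.

The result is a Gaussian quadratic form with mean $\frac2n\operatorname{tr}\bar D\cdot\tau^{\ell-1}_{ab}$ and $\|Q\|_F=O(1/n)$. By induction, $\tau^L_{ab}-m_{ab}=O_P(1/n)$. By (2), this difference is overwhelmingly smaller than any fixed $\epsilon$.

*First layer.* Let $P$ project onto $\operatorname{span}(x,y)$, and write
$$\Delta=X(y)\,\mathrm{diag}(y)-X(x)\,\mathrm{diag}(x)=\Delta_0+\Delta_1,$$
where $\Delta_0$ and $\Delta_1$ insert $P$ and $I-P$ in front of the diagonal factors. Those factors have norm $O(d^{-1/2})$, so overwhelmingly $\|\Delta_0\|_F=O(d^{-1/2})$.

No mask depends on $W^{(1)}(I-P)$, so we condition on all the other hidden weights. Then $\|\Delta_1\|_F^2$ is a nonnegative Gaussian form with $\|Q\|=O(1/nd)$. Its mean is
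$$\tau^L_{xx}\mu_{xx}+\tau^L_{yy}\mu_{yy}-2\tau^L_{xy}\mu_{xy},\qquad\mu_{ab}=\operatorname{tr}\big((I-P)\,\mathrm{diag}(a)\,\mathrm{diag}(b)\big)=\langle a,b\rangle+O(1/d).$$
This mean is bounded, so $\|Q\|_F^2=O(1/nd)$. Hence $\|\Delta\|_F^2$ is overwhelmingly within any fixed $\epsilon$ of $Y$.

For (ii) we track the small terms. The cross term $\langle\Delta_0,\Delta_1\rangle$ is conditionally centered, with variance $O(1/nd)$. The term $\|\Delta_0\|_F^2$ is a linear combination of boundedly many overlaps from Lemma A.1(ii), with deterministic coefficients $O(1/d)$. These overlaps and the $\tau^L_{ab}$ are constants plus $O_P(n^{-1/2})$. Thus
$$\|\Delta\|_F^2=Y+b_0+O_P\big((nd)^{-1/2}\big).$$
Any two admissible pairs differ by a signed permutation of coordinates. This preserves the joint law of $(\|\Delta\|_F,Y)$, so one $b_0$ serves for all.

*Output layer.* Given $\Delta$, the quantity $d_M^2/C=\|W^{(L+1)}\Delta\|_F^2/C$ is a Gaussian form with mean $\|\Delta\|_F^2$. It has $\|Q\|=\|\Delta\|^2/C$ and $\|Q\|_F^2\le\|\Delta\|^2\|\Delta\|_F^2/C$. Since $\|\Delta\|^2=O(1/d+1/n)$, inequality (2) gives (i), and the variance bound gives (ii). ∎

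*Proof of Theorem 4.1.* We have $H/n=\sum_\ell\bar F_\ell$ and $m_{xy}=\prod_\ell(\bar V_\ell-\bar F_\ell)$. By Section A.1, $H/n$ and $Y$ are overwhelmingly within any fixed $\epsilon$ of $\sum p_\ell$ and $2(1-\Pi\cos\theta)$. Apply Lemma A.2(i) and take a union bound over the at most $2^dd!=e^{O(d\log d)}$ admissible pairs. ∎

### A.3 Fluctuations at fixed depth

The second moment of $\rho_S$ involves six pairs. Take six deterministic admissible pairs $(x_i,y_i)$ such that, for $i\ne i'$,
$$\langle x_i,x_{i'}\rangle\to0,\qquad\langle x_i,y_{i'}\rangle\to0,\qquad\langle y_i,y_{i'}\rangle\to t_{ii'},\qquad|t_{ii'}|\le\sin^2\theta.\tag{5}$$
For each $\ell$, apply $\kappa^{\circ(\ell-1)}$ entrywise to their limiting Gram matrix, and let $(u_i,u_i')_{i\le6}$ be Gaussian with that covariance.

Let $(S^i_\ell,N^i_\ell,F^i_\ell,V^i_\ell)_{i\le6}$ be a centered Gaussian vector with the same covariance as the 24 functions (3) of these variables. Take these vectors independent over $\ell$, and let $\zeta^i$ be further independent standard Gaussians. Set
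$$\lambda_\ell=(1-p_\ell)\frac{1-\cos\theta_{\ell-1}}{1-\cos\theta_\ell},\qquad\beta=\frac{\Pi\cos\theta}{1-\Pi\cos\theta}.$$
Omitting the index $i$, define $\omega_0=0$ and
$$\omega_\ell=\lambda_\ell\omega_{\ell-1}+S_\ell-N_\ell,\qquad f_\ell=F_\ell+\tfrac1\pi\tan(\theta_{\ell-1}/2)\,\omega_{\ell-1},$$
$$Z_H=\sum_\ell f_\ell,\qquad Z_\Psi=\omega_L+\sum_\ell N_\ell+\sqrt{2/\gamma}\,\zeta,\qquad Z_M=\beta\sum_\ell\frac{f_\ell}{1-p_\ell}+\sum_\ell\Big(1-\frac{\beta p_\ell}{1-p_\ell}\Big)V_\ell.$$

**Lemma A.3 (Central limit theorem).** *Let $n,d\to\infty$ and $C/n\to\gamma$. After a deterministic centering common to the six pairs, the vectors $\sqrt n\,(H/n,\log d_\Psi^2,\log d_M^2)$ converge jointly in law to $(Z_H^i,Z_\Psi^i,Z_M^i)_{i\le6}$.*

*Proof.* Center the 24 averages of layer $\ell$ at their conditional means and multiply by $\sqrt n$. Given the earlier layers, this is a normalized sum of independent, identically distributed vectors with bounded fourth moments. Its covariance converges in probability to the stated one, because the correlations between hidden vectors converge. The conditional characteristic functions therefore converge in probability. So the layers converge jointly to the independent Gaussian vectors above.

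We now linearize. Since $\sqrt{\alpha\alpha'}=\bar N_\ell+O_P(1/n)$, equation (4) gives
$$1-\cos\Theta_\ell=(1-\cos\theta_\ell)\,\bar S_\ell/\bar N_\ell+O_P(1/n).$$
Differentiating the conditional means shows that $\log(1-\cos\Theta_\ell)$ has fluctuation $\omega_\ell$ and that $\bar F_\ell$ has fluctuation $f_\ell$. This gives $Z_H$.

The norms of the two last hidden vectors differ by $O_P(n^{-1/2})$. Their squared distance is therefore
$$2(1-\cos\Theta_L)\prod_\ell\bar N_\ell+O_P(1/n).$$
The output layer multiplies it by a $\chi^2_C$ variable. For pairs $i$ and $i'$, these variables have asymptotic correlation $\varrho_{ii'}^2$, where
$$\varrho_{ii'}=\frac{\kappa^{\circ L}(t_{ii'})-\kappa^{\circ L}(0)}{2(1-\cos\theta_L)}\tag{6}$$
is the limiting cosine between the two hidden displacements. This gives $Z_\Psi$, where the $\zeta^i$ are independent of the hidden-layer variables. Among themselves they are independent when $t=0$; for general $t$, here and below, we take $\operatorname{Cov}(\zeta^i,\zeta^{i'})=\varrho_{ii'}^2$.

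Finally, $m_{xx}+m_{yy}$ has fluctuation $2\sum V_\ell$, and $m_{xy}$ has fluctuation $\Pi\sum(V_\ell-f_\ell)/(1-p_\ell)$. Apply Lemma A.2(ii) and divide by $\lim Y=2/(1+\beta)$ to obtain $Z_M$. ∎

### A.4 A moderate attack is blind to the hidden layers

**Lemma A.4.** *Let $c=\eta/13$ and $d\to\infty$. Run a moderate attack on six independent inputs. Compare this with the ideal experiment in which the queries are answered by a centered Gaussian field of covariance $K$, independent of the network. The joint laws of the hidden weights, inputs, attack randomness and answers in the two experiments have total variation distance $o(1)$.*

*Proof.* Assume $k>0$ and put $B=n^c$. Fix the attack randomness, and fix inputs whose mutual angles are within $0.1$ of $\pi/2$. This excludes probability $o(1)$. For large $n$, any two queries satisfy $|\langle\xi,\xi'\rangle|\le1-1/(2B^2)$.

A list of answers $a\in\mathbb R^m$, with $m=6kd\le6B^2$, determines all the queries. Let $\Sigma(a)$ be the covariance of the ideal gradients at these points. Let $\Sigma_W(a)$ be the Gram matrix of the columns of the corresponding matrices $X(\xi)$.

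Multiplying the successive conditional densities shows that the ideal answers have density $\mathcal N(a;0,\Sigma(a))$. Given the hidden weights, the real answers have density $\mathcal N(a;0,\Sigma_W(a))$ on the set where $\Sigma_W(a)$ is invertible.

We claim that $\Sigma(a)\succeq B^{-8}I$ for large $n$. We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. So $\kappa^{\circ L}$ has nonnegative Taylor coefficients, and for even $j$ its $j$th coefficient is at least a constant times $j^{-5/2}$. Hence $\Sigma(a)$ dominates that multiple of the matrix of mixed derivatives of the kernel
$$\langle\xi,\xi'\rangle^j/(|\xi||\xi'|)^{j-1}.$$
The diagonal blocks of this matrix are $\xi\xi^\top+j(I-\xi\xi^\top)\succeq I$. The other blocks have norm at most $4j^2|\langle\xi,\xi'\rangle|^{j-2}$. For $j=2\lceil B^3\rceil$, their norms sum to $O(B^7e^{-B})$ in each block row. This proves the claim.

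In the ideal experiment $a$ is independent of the weights. Lemma A.1(i) and a union bound over the $m^2$ entries give, with probability $1-o(1)$,
$$\epsilon_n:=\|\Sigma^{-1/2}\Sigma_W\Sigma^{-1/2}-I\|\le B^8mn^{-\eta}.$$
Also $a^\top\Sigma(a)^{-1}a$ is the sum of the squared whitened innovations, so it has law $\chi_m^2$. The logarithm of the ratio of the two densities is therefore bounded in absolute value by
$$\epsilon_n\big(m+a^\top\Sigma^{-1}a\big)=O_P(B^{12}n^{-\eta})=o_P(1).$$
The total variation distance is at most the ideal expectation of $(1-\text{ratio})_+$, with the ratio set to zero where $\Sigma_W$ is singular. This tends to zero. ∎

### A.5 The large-depth limit

In this section $L\to\infty$, and all estimates are uniform in $\theta$, $\gamma$ and the overlaps in (5). Put $R=1-w$.

**Lemma A.5.** *After subtracting one common Gaussian vector from the six vectors $(Z^i_H,Z^i_\Psi,Z^i_M)$, set*
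$$\tilde H=\frac{Z_H}{R\sqrt{3L}},\qquad\tilde\Psi=\sqrt{\frac3L}\,Z_\Psi-\sqrt{\frac6{\gamma L}}\,\zeta,\qquad\tilde M=\sqrt{\frac3L}\,Z_M.$$
*Up to errors $o(1+\nu)$, different pairs have zero covariance, $\tilde M-g\tilde H$ has zero variance, and*
$$\operatorname{Var}\tilde H=1+\nu,\qquad\operatorname{Cov}(\tilde H,\tilde\Psi)=1+2w,\qquad\operatorname{Var}\tilde\Psi=4q.$$
*The $\zeta^i$ are independent of these variables and have mutual correlations $o(1)$.*

*Proof.* It suffices to treat sequences of parameters along which $\theta L$ converges in $[0,\infty]$.

*Angles.* One step of the angle recursion sends $t\in(0,2]$ to $t^+\in(0,t)$, with
$$t^+=t-\frac{t^2}{3\pi}+O(t^3),\qquad1-\frac t\pi=(t^+/t)^3e^{O(t^2)}.\tag{7}$$
Along any orbit, the reciprocal of the angle thus grows at each step by an amount bounded above and below by positive constants. The $\ell$th angle is $O(1/\ell)$, and that amount is $1/(3\pi)+O(1/\ell)$. Summing, with $s_j=1-j/L$, gives
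$$\theta_L=(1+o(1))\frac{3\pi R}L,\qquad1-\frac{\theta_L}{\theta_j}=R\,(s_j+o(1))\quad(0\le j\le L).\tag{8}$$

By (7), $\Pi\cos\theta=(\theta_L/\theta)^3\exp O(\sum_{\ell<L}\theta_\ell^2)$. If $\theta L$ is bounded, the exponent is $O(\theta^2L)=o(R)$. If $\theta L\to\infty$, then $\Pi$ and $w$ tend to zero. Since $1-w^3=Rq$, in both cases
$$1-\Pi\cos\theta=(1+o(1))Rq,\qquad3\beta R=g+o(1).\tag{9}$$

*Coefficients.* By (7), $\lambda_\ell=(\theta_\ell/\theta_{\ell-1})\exp O(\theta_{\ell-1}^2)$. So the coefficient of $S_j-N_j$ in $\omega_\ell$ is $(\theta_\ell/\theta_j)(1+O(1/j))$ for $\ell\ge j$. In $\omega_L$ it is
$$1-Rs_j+o(1)+O(1/j).\tag{10}$$
We also have $\frac1\pi\theta_\ell\tan(\theta_\ell/2)=\frac32(\theta_\ell-\theta_{\ell+1})(1+O(1/\ell))$. The coefficient of $S_j-N_j$ in $Z_H$ therefore telescopes to
$$\tfrac32R\,\big(s_j+o(1)+O(1/j)\big).\tag{11}$$
The same estimate holds in $\sum f_\ell/(1-p_\ell)$. The coefficient of $V_\ell$ in $Z_M$ lies in $[0,1]$, because $\beta\le(1-p_\ell)/p_\ell$.

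*The shared noise.* For every pair, subtract $2\cdot\mathbb 1[u_1>0]$ from the functions $S$ and $V$, and subtract $2\sigma(u_1)^2$ from $N$. Here $u_1$ belongs to the first pair. Enlarge the Gaussian family accordingly. The coefficients do not depend on the pair, so this subtracts one common vector from the six $Z^i$.

The twelve variables at layer $\ell$ have mutual angles $O(1/\ell)$. After the subtraction, therefore,
$$\operatorname{Var}N_\ell=O(\ell^{-2}),\qquad\operatorname{Var}V_\ell=O(1/\ell).$$
These terms contribute variance $O(\log L/L)$ to the normalized variables.

*The stretching noise.* Let $T_i=(u_i-u_i')/(2\sin(\theta_{\ell-1}/2))$, a standard Gaussian. Its correlation with $u_1$ is $O(1/\ell)$. By (7), the derivative of $\kappa^{\circ(\ell-1)}$ is $O(\ell^{-3})$ on $[-\frac14,\frac14]$. Also $\theta/\theta_{\ell-1}=O(\ell)$. Hence, for $i\ne i'$,
$$\mathbb E\,T_iT_{i'}=\frac{\kappa^{\circ(\ell-1)}(t_{ii'})-\kappa^{\circ(\ell-1)}(0)}{2(1-\cos\theta_{\ell-1})}=O(1/\ell).$$
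The same bound gives $\varrho_{ii'}=O(1/L)$ in (6), which proves the statement about the $\zeta^i$.

The modified function $S^i$ is $O(1+T_i^2)$. Outside an event of probability $O(1/\ell)$ all twelve signs agree, and it equals
$$\mathbb 1[u_1>0]\big((2+O(1/\ell))T_i^2-2\big).$$
So $\operatorname{Cov}(S^i_\ell,S^{i'}_\ell)$ is bounded and tends to $4\delta_{ii'}$ as $\ell\to\infty$. Put
$$U_0=\sqrt{\frac3{4L}}\sum_jS_j,\qquad U_1=\sqrt{\frac3{4L}}\sum_js_jS_j.$$
Then $\operatorname{Var}U_0\to3$, $\operatorname{Cov}(U_0,U_1)\to\frac32$ and $\operatorname{Var}U_1\to1$. Different pairs are asymptotically uncorrelated.

*The counting noise.* Put $\Phi=\sum_\ell F_\ell/(R\sqrt{3L})$, where $\operatorname{Var}F_\ell=p_\ell(1-p_\ell)$. If $\lim\theta L>0$, then $\operatorname{Var}\Phi=O(\log L/L)$ and $\nu\to0$.

Suppose instead that $\theta L\to0$. Then $p_\ell\sim\theta/\pi$ and $R\sim\theta L/(3\pi)$, so $\operatorname{Var}\Phi\sim\nu$. Hölder's inequality gives $\operatorname{Cov}(F^i_\ell,S^{i'}_\ell)=O(\theta^{3/4})$. Thus $\Phi$ is asymptotically uncorrelated with every $U_0$ and $U_1$.

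A flip of pair $i$ forces $|u_i|\le\theta|T_i|$, and given $T_i$ it has probability $O(\theta|T_i|)$. The joint density of $(u_i,u_{i'})$ is $O(L)$, since their angle is at least a constant times $1/L$. Split according to whether $|T_i|$ or $|T_{i'}|$ exceeds $b=(\theta L)^{-1/3}$. Both pairs flip with probability
$$O(\theta/b+b^2\theta^2L)=o(\theta).$$
So the six variables $\Phi$ are asymptotically uncorrelated. In either case, inserting the weights $1/(1-p_\ell)$ changes $\Phi$ by a variable of variance $o(1+\nu)$.

*Conclusion.* By (9)–(11), up to terms of variance $o(1+\nu)$,
$$\tilde H=U_1+\Phi,\qquad\tilde\Psi=2(U_0-RU_1),\qquad\tilde M=g(U_1+\Phi).$$
The identities $3-2R=1+2w$ and $3-3R+R^2=q$ finish the proof. ∎

### A.6 Proof of Theorem 5.1 and Corollary 5.2 (rank correlation and threshold)

*Removing the attacked logit.* If $k=0$, the first output row contributes $O_P(1)$ to $d_\Psi^2$ and $d_M^2$. If $k>0$, condition on the hidden weights. Each gradient of $\Psi_1$ is then Gaussian in $\mathbb R^d$ with covariance of bounded norm. A union bound over the admissible pairs shows that the first row contributes $O_P(d\log d)=o_P(\sqrt n)$.

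The other $C-1$ rows are independent of the hidden weights and of the attack. By Lemma A.4, their statistics on six attacked pairs may be computed as if the pairs were independent of the network. These rows contribute order $n$ to both squared distances. So the first row changes the logarithms by $o_P(n^{-1/2})$ and can be ignored.

*The limit law.* For $i\ne i'$, the input $x_i$ is uniform on the cube and independent of $(x_{i'},y_{i'})$. Its inner products with them tend to zero in probability. Writing $y_i=\cos\theta\,x_i+\sin\theta\,v_i$ with $|v_i|=1$ gives $|\langle y_i,y_{i'}\rangle|\le\sin^2\theta+o_P(1)$.

Pass to any subsequence along which the Gram matrix of the twelve inputs converges in law, and condition on the pairs. By Lemma A.3, the centered and scaled statistics converge to a mixture, over the overlaps in (5), of the Gaussian laws $(Z^i)$.

*The two moments.* The normalized fluctuation of $\log A$ is
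$$\tilde A=\tilde\Psi-\tilde M+\sqrt{6/(\gamma L)}\,\zeta.$$
By Lemma A.5, up to $o(1+\nu)$, its covariance with $\tilde H$ is the numerator of (1), and its variance is the second factor under the root. That factor is at least
$$4q-(1+2w)^2=3.$$
It is also at least $(1+o(1))\nu$ when $\nu\to\infty$, since then $g\to1$. So the errors are negligible relative to the variances.

The correlation matrix of $(\tilde A^i,\tilde H^i)_{i\le6}$ is thus within $o(1)$, as $L\to\infty$, of that of six independent pairs with correlation $r$. In particular, for large $L$, differences between pairs vanish with probability zero. Now
$$\mathbb E\rho_S=3\,\mathbb E\big[\operatorname{sgn}(A_1-A_2)\operatorname{sgn}(H_1-H_3)\big],$$
and $\mathbb E\rho_S^2$ is $9$ times the expectation of the product of two such terms on disjoint triples. Common centerings cancel in these differences. Gaussian orthant probabilities are uniformly continuous in the correlation matrix. Every subsequential limit of the two moments is therefore within $o(1)$ of $\mathrm{sp}(r)$ and $\mathrm{sp}(r)^2$, uniformly in all parameters. This defines $\varepsilon_L$.

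For the random attack all $t_{ii'}$ vanish, so the six Gaussian vectors are exchangeable. Differences within disjoint triples are then uncorrelated, hence independent. So the mean of $\rho_S$ converges and its variance tends to zero. This proves the theorem.

*The threshold.* Since $g\le w$, the numerator of (1) is at least
$$1+w(1-\nu)\ge\min\{1,\,2-\nu\}.$$
Thus $r$ is bounded below by a positive constant when $\nu\le2/(1+\epsilon)$. When $\nu\ge2/(1-\epsilon)$, we have $\theta L\to0$, so $w,g\to1$ and
$$r=\frac{2-\nu}{\sqrt{(1+\nu)(7+\nu)}}+o(1).$$
This is bounded above by a negative constant. Chebyshev's inequality and the two parts of the theorem give the corollary. ∎

### A.7 Proof of Proposition 4.2 (ordering at equal wall count)

(i) The pair is independent of the network, so $d_\Psi^2/C\to2(1-\cos\theta_L)$. Theorem 4.1 gives the limit of $A$. By (8) and (9), $A_0\sim9\pi^2R/(2qL^2)$, and $R\le1\le q$.

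(ii) Add a query at $y$ and pass to the ideal experiment of Lemma A.4. There the gradient $z$ at $x$ is a standard Gaussian vector. The best balanced sign vector splits the numbers $x_iz_i$ at their median, so $\langle v,z\rangle=(1+o_P(1))\sqrt{2d/\pi}$.

Given $z$, the value of the field at $y$ is Gaussian, with variance at most one and mean
$$\langle\nabla_xK(x,y),z\rangle=\Pi\sin\theta\,\langle v,z\rangle+\cos\theta_L\,\langle x,z\rangle.$$
Hence $\Psi_1(y)=(1+o_P(1))\,\Pi\sin\theta\sqrt{2d/\pi}$, while $\Psi_1(x)=O_P(1)$.

The other output rows are independent of $y$, so their largest logit at $y$ is $O_P(\sqrt{\log C})$. Class $1$ therefore wins at $y$. By symmetry it wins at $x$ with probability $1/C+o(1)$. The bound on $A$ follows from $d_\Psi\ge|\Psi_1(y)-\Psi_1(x)|$ and Theorem 4.1. ∎

### A.8 Proof of Proposition 5.3 (the pilot statistic)

Here $w,g\to1$, and the argument of Section A.6 applies to any two of $H$, $A$, $d_\Psi$ and $d_M$. Since $\operatorname{Var}(\tilde M-\tilde H)\to0$, we get $\rho_S(H,d_M)\to1$. Writing $\nu$ for its limit, the other limiting Gaussian correlations are
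$$r_{HA}=\frac{2-\nu}{\sqrt{(1+\nu)(7+\nu)}},\qquad r_{H\Psi}=\frac3{\sqrt{12(1+\nu)}},\qquad r_{A\Psi}=\frac9{\sqrt{12(7+\nu)}}.$$
The last two lie in $(0,1)$, so the denominator of the partial correlation has a positive limit.

The function $\mathrm{sp}$ is odd, and convexity gives $3t/\pi\le\mathrm{sp}(t)\le t$ on $[0,1]$. Since $81/(4\pi^2)>2$,
$$\mathrm{sp}(r_{H\Psi})\,\mathrm{sp}(r_{A\Psi})\ge\frac{81/(4\pi^2)}{\sqrt{(1+\nu)(7+\nu)}}>\max\{r_{HA},0\}\ge\mathrm{sp}(r_{HA}).$$
The numerator of the partial correlation therefore has a negative limit. ∎
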